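\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Pol}{\mathcal P}

\title{Sharp bandwidth bounds for complex diagonal\\ plus rank-$k$ matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first stage in the fast Hessenberg reduction of $D+UV^H$, with $D$ diagonal and $U,V\in\C^{n\times k}$, is a unitary similarity that makes $D$ banded and confines $U$ to its first $k$ rows. For a set $\Lambda$ of $N\ge2$ complex numbers, let $\tau_k$ be the least bandwidth that suffices for all $U$ and all $D$ with entries in $\Lambda$, repetitions being allowed. Block versions of a scalar form, such as the block Jacobi and block CMV forms, give $\tau_k\le k\tau_1$. We show that they are not optimal in general, and we determine how much they can lose. For every $\Lambda$ and $k$ one has $\frac23k\tau_1\le\tau_k\le k\tau_1$, and both constants are best possible. If $\Lambda$ consists of $N\ge d^2$ points of an irreducible curve of degree $d$, then $\tau_k$ equals $kd(N-1)/(N-1+g)$ up to an additive error of at most $d$, where $g=(d-1)(d-2)/2$. If $\Lambda$ is unisolvent for bivariate polynomials of degree $d$ and $k$ is even, then $\tau_k=k(d+3)/2$.
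\end{abstract}

\section{Introduction}

Consider a matrix $A=D+UV^H$, with $D\in\C^{n\times n}$ diagonal and $U,V\in\C^{n\times k}$. We say that the pair $(D,U)$ has a \emph{band form of bandwidth $w$} if there is a unitary $Q$ such that
\[
 (QDQ^H)_{ij}=0\quad\text{for }|i-j|>w,\qquad
 QU=\begin{bmatrix}U_1\\0\end{bmatrix},\quad U_1\in\C^{k\times k}.
\]
Gemignani and Robol \cite{GR} compute such a form with $w=k$ for real $D$ and with $w=2k$ for unitary $D$, and they derive from it a Hessenberg reduction of $A$ in $O(n^2k)$ operations. Their two forms are block analogues of the Jacobi and CMV matrices, so the bandwidth is $k$ times the one needed for a single column. We ask whether, for other complex diagonals, $k$ columns can be treated more economically than by a block analogue, and by how much.

Let $\Lambda\subset\C$ be a set of $N\ge2$ points, which we call \emph{nodes}. We denote by $\tau_k=\tau_k(\Lambda)$ the least $w$ such that $(D,U)$ has a band form of bandwidth $w$ for every $n\ge k$, every diagonal $D$ with entries in $\Lambda$, and every $U\in\C^{n\times k}$. We shall see that the hardest case is
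\begin{equation}\label{eq:kron}
 D=\operatorname{diag}(\Lambda)\otimes I_k,\qquad U=[1,\dots,1]^T\otimes I_k .
\end{equation}
This is the pair that arises when a monic $k\times k$ matrix polynomial of degree $N$ is linearized by interpolation at the nodes \cite{ACL,BR}, one of the applications that motivate \cite{GR}. Taking $Q=Q_0\otimes I_k$ in \eqref{eq:kron} gives the bandwidth $k\tau_1$.

The closest earlier work is the generalized Lanczos process of Elsner and Ikramov \cite{EI}, see also Huhtanen \cite{Hu}. It takes a normal matrix to block tridiagonal form with blocks of sizes at most $1,2,3,\dots$, and the sizes do not exceed $d$ when the spectrum lies on a curve of degree $d$. Low rank perturbations are treated in the same spirit in \cite{GI,BDG13}. Obstructions to narrow bands are known for Hessenberg forms \cite{FM}, for certain normal band matrices \cite{Ik}, and for unitary matrices \cite{CMV}. The later work \cite{BDG19,RV} on block CMV forms remains on the unit circle. We know of no published result that determines how the optimal bandwidth depends on $k$ for spectra beyond lines and conics.

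Throughout, $\C$ is identified with $\mathbb R^2$ through $z=x+iy$. A \emph{curve of degree at most $d$} is the zero set of a nonzero polynomial $f(x,y)$ of total degree at most $d$. Complex coefficients are allowed, and irreducibility is meant over $\C$. We set $g_d=(d-1)(d-2)/2$. Our results are the following.

\begin{description}
\item[Arbitrary nodes.] For every $\Lambda$ and every $k$,
\[
 \tfrac23\,k\,\tau_1(\Lambda)\le\tau_k(\Lambda)\le k\,\tau_1(\Lambda),
\]
and neither constant can be improved uniformly in $\Lambda$ and $k$ (Theorem~\ref{thm:main}).

\item[Nodes on a curve.] If $\Lambda$ lies on an irreducible curve of degree $d$ and $N\ge d^2$, then
\[
 0\le\tau_k(\Lambda)-kd\,\frac{N-1}{N-1+g_d}\le d
\]
(Corollary~\ref{cor:irred}). No genericity is assumed. The saving with respect to $kd$ is governed by the arithmetic genus $g_d$, which vanishes for lines and circles. Theorem~\ref{thm:curve} extends the formula to reducible curves carrying enough nodes.

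\item[Unisolvent nodes.] If $N=\binom{d+2}{2}$, no curve of degree at most $d$ contains $\Lambda$, and $k$ is even, then $\tau_k(\Lambda)=k(d+3)/2$ (Theorem~\ref{thm:pair}). This is about half the largest block size, $k(d+1)$, of the generalized Lanczos form.
\end{description}

The gain comes from treating the $k$ columns differently from one another. The first Lanczos blocks are small, and the room that they leave in the band can be spent on exhausting some of the columns early. The lower bounds rest on an isoperimetric inequality: a space of functions on $\Lambda$ that contains the polynomials of low degree, and grows little under multiplication by $x$ and $y$, forces most nodes onto a curve of low degree. For the spaces of polynomials themselves, statements of this kind go back to Davis \cite{Da}. We need one for arbitrary subspaces, and we obtain it by combining restriction to a general line, as in Green's work \cite{Gr}, with the Kronecker canonical form.

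Section~\ref{sec:chains} translates the problem into one about chains of subspaces. Section~\ref{sec:upper} contains the constructions and Section~\ref{sec:lower} the obstructions. The two are compared in Section~\ref{sec:opt}, and Section~\ref{sec:concl} lists the questions that remain open.

\section{Band forms and chains of subspaces}\label{sec:chains}

Let $X=\Re(D)$ and $Y=\Im(D)$. For a subspace $\V\subseteq\C^n$ we write
\[
 \V^+=\V+X\V+Y\V,\qquad \partial\V=\dim\V^+-\dim\V .
\]

\begin{definition}
A \emph{chain} for $(D,U)$ is a sequence of subspaces $(\V_t)_{t\ge0}$ with $\V_0=\operatorname{range}(U)$ and $\V_t^+\subseteq\V_{t+1}$. Its \emph{increments} are $\omega_t=\dim\V_t-\dim\V_{t-1}$, $t\ge1$, and its \emph{width} is $\max_t\omega_t$.
\end{definition}

\subsection{From block tridiagonal to banded}

A chain of width $w$ describes a block tridiagonal form, whose bandwidth may be nearly $2w$. Because $X$ and $Y$ commute, this factor of two can be avoided.

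\begin{lemma}\label{lem:refine}
If $U$ has rank $k$ and $(D,U)$ has a band form of bandwidth $w$, then it has a chain of width at most $w$. Conversely, for any $U$, if $w\ge k$ and $(D,U)$ has a chain of width at most $w$, then it has a band form of bandwidth $w$.
\end{lemma}

\begin{proof}
For the first claim, let $\V_t$ be spanned by the first $\min(n,k+tw)$ columns of $Q^H$.

For the converse, let the chain be constant from $t_0$ on, and put $\V_{-1}=0$. The matrices $X$ and $Y$ make $G=\bigoplus_{t=0}^{t_0}\V_t/\V_{t-1}$ a graded $\C[x,y]$-module. By adding a direct summand on which $x$ and $y$ act as zero, we obtain a module $\hat G$ with $\dim\hat G_t=w$ for $0\le t\le t_0$.

Each $\hat G_t$ contains a nonzero vector annihilated by a nonzero linear form. This is clear for $t=t_0$, and for $t<t_0$ it holds because the pencil $x,y\colon\hat G_t\to\hat G_{t+1}$ is square. Let $v_0\in\hat G_0$ be such a vector. Given such a $v_t$, the vectors $xv_t$ and $yv_t$ span a space of dimension at most one. If this space is nonzero, let $v_{t+1}$ span it; by commutativity, $v_{t+1}$ is annihilated by the same form as $v_t$. Otherwise choose $v_{t+1}$ afresh. The $v_t$ span a submodule of dimension one in each degree $0,\dots,t_0$. Passing to the quotient and repeating, we find graded submodules
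\[
 \hat G^1\subset\dots\subset\hat G^w=\hat G,\qquad \dim\hat G^i_t=i .
\]

For $0\le t\le t_0$ and $1\le i\le w$, let $\W_{tw+i}$ be the preimage in $\V_t$ of $\hat G^i_t\cap G_t$. Put $\W_0=0$, and $\W_s=\V_{t_0}$ for $s>(t_0+1)w$. These spaces are nested, and
\[
 \dim\W_s/\W_{s-1}\le1,\qquad \W_s^+\subseteq\W_{s+w},\qquad \W_w=\V_0 .
\]
Deleting repetitions gives a complete flag of the invariant subspace $\V_{t_0}$. Take an orthonormal basis adapted to this flag, and complete it with orthonormal eigenvectors of $D$ in $\V_{t_0}^\perp$. In this basis $X$ and $Y$ have lower bandwidth at most $w$. Being Hermitian, they also have upper bandwidth at most $w$. The first $k$ basis vectors span a space containing the range of $U$.
\end{proof}

\subsection{Decoupling the columns}

Let $M$ be the space of complex functions on $\Lambda$, on which $X$ and $Y$ act as multiplication by $x$ and $y$. The pair \eqref{eq:kron} acts on $M^k$, and the range of $U$ consists of the $k$-tuples of constants. We refer to the $k$ summands as \emph{copies}. A \emph{scalar chain} is a chain in $M$ that starts from the constants.

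\begin{theorem}\label{thm:decouple}
The number $\tau_k$ is the least bandwidth of a band form of the pair \eqref{eq:kron}, and it is also the least width of a chain for this pair. Moreover,
\begin{equation}\label{eq:schedule}
 \tau_k=\min\ \max_{t\ge1}\ \sum_{c=1}^k\omega_t^{(c)},
\end{equation}
where the minimum is over all $k$-tuples of scalar chains, with increments $\omega^{(c)}_t$.
\end{theorem}

\begin{proof}
Let $w$ be the least width of a chain for \eqref{eq:kron}. Since $N\ge2$, the first increment is at least $k$, so $w\ge k$. By Lemma~\ref{lem:refine}, $w$ is the least bandwidth for \eqref{eq:kron}, whence $\tau_k\ge w$. Given any admissible $D$ and $U=[u_1,\dots,u_k]$, the map
\[
 M^k\to\C^n,\qquad(\varphi_1,\dots,\varphi_k)\mapsto\sum_c\varphi_c(D)u_c
\]
commutes with $X$ and $Y$. It takes a chain for \eqref{eq:kron} to a chain for $(D,U)$ without increasing any increment. Hence $\tau_k=w$.

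The direct sum of $k$ scalar chains is a chain, which gives one inequality in \eqref{eq:schedule}. For $\V\subseteq M^k$, let $\V^{(c)}\subseteq M$ consist of the $c$-th components of those vectors of $\V$ whose first $c-1$ components vanish. Then $\dim\V=\sum_c\dim\V^{(c)}$ and $(\V^{(c)})^+\subseteq(\V^+)^{(c)}$. Thus every chain in $M^k$ yields $k$ scalar chains whose increments add up to its own.
\end{proof}

In particular, $\tau_k$ is nondecreasing and subadditive in $k$.

\section{Reduction processes: Upper bounds}\label{sec:upper}

Let $\Pol_t\subseteq M$ be the space of restrictions to $\Lambda$ of the polynomials of degree at most $t$. These spaces form the generalized Lanczos chain, and every scalar chain satisfies $\V_t\supseteq\Pol_t$. Consequently,
\begin{equation}\label{eq:growth}
 k\dim\Pol_t\le k+t\,\tau_k\qquad(t\ge0).
\end{equation}

For $E\subseteq\Lambda$, let $M_E$ be the invariant subspace of functions supported on $E$. We have $(\Pol_t+M_E)^+=\Pol_{t+1}+M_E$, so $\partial(\Pol_t+M_E)\le t+2$. The forms of degree $s$ in $x,y$, taken modulo a nonzero form of degree $d$, span a space of dimension $\min(s+1,d)$. Hence, if $\Lambda\setminus E$ lies on a curve of degree at most $d$, then
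\begin{equation}\label{eq:oncurve}
 \partial(\Pol_t+M_E)\le\min(t+2,d),\qquad \dim(\Pol_t+M_E)\le|E|+h_d(t),
\end{equation}
where $h_d(t)=\sum_{s=0}^t\min(s+1,d)$. This includes the case $d=0$, $E=\Lambda$.

The geometry of the nodes will enter through the following quantities.

\begin{definition}
For $s\ge0$, let $\mu(s)$ be the least number of nodes missed by a curve of degree at most $s$; in particular, $\mu(0)=N$. Let $\delta$ be the least $w\ge1$ such that $\mu(w)\le g_w$.
\end{definition}

\subsection{A single column}

\begin{lemma}\label{lem:single}
We have $\tau_1\le\delta$.
\end{lemma}

\begin{proof}
Let $w=\delta$, and let $E$ be the set of nodes missed by a curve of degree at most $w$, with $|E|\le g_w$. If $w\le2$, then $E$ is empty and $(\Pol_t)$ has width at most $w$. Otherwise $g_w=\sum_{t=1}^{w-2}(w-t-1)$. We can therefore choose nested sets $E_t$, with $E_0=\emptyset$ and $E_t=E$ for $t\ge w-2$, such that $|E_t\setminus E_{t-1}|\le w-t-1$ for $1\le t\le w-2$. The chain $\Pol_t+M_{E_t}$ has increments at most $(t+1)+(w-t-1)=w$ for $t\le w-2$, and at most $w$ afterwards by \eqref{eq:oncurve}.
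\end{proof}

\subsection{Completing the copies one at a time}

With several columns, the spare room of all the copies can be pooled and spent on a few of them.

\begin{lemma}\label{lem:greedy}
Let $\Lambda$ lie on a curve of degree at most $d$, with $d\ge2$. Suppose that, for some $1\le j\le d$ and some real $\gamma>0$,
\[
 \mu(d-j)=j\gamma+\binom j2,\qquad \sigma:=\frac{g_d}{d-2+\gamma}\le j .
\]
Then $\tau_k\le k(d-\sigma)+j$.
\end{lemma}

\begin{proof}
Let $E$ be a set of $\mu(d-j)$ nodes whose complement lies on a curve of degree at most $d-j$. Put $w=\lfloor k(d-\sigma)\rfloor+j$, so that $w\ge k(d-\sigma)$. List the $k|E|$ coordinate vectors of $M_E^k$, copy after copy. We build the chain
\[
 \V_t=\Pol_t^k+\operatorname{span}\{\text{the first $s_t$ vectors of the list}\},\qquad s_0=0,
\]
choosing $s_{t+1}\ge s_t$ as large as possible subject to $\omega_{t+1}\le w$. This choice can be made provided that $\partial\V_t\le w$, which we prove by induction on $t$.

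Call a copy \emph{touched} at time $t$ if one of its listed vectors has been used, and \emph{complete} if all of them have. By \eqref{eq:oncurve}, any copy contributes at most $\min(t+2,d)$ to $\partial\V_t$, and a complete copy contributes at most $d-j$. If the list is exhausted, then $\partial\V_t\le k(d-j)\le w$. We may thus assume that it is not. All previous increments then equal $w$, so $\dim\V_t=k+tw$.

First let $t=d-2-i$ with $i\ge0$. If $i\ge\sigma$, then $\partial\V_t\le k(d-i)\le w$. Suppose that $i<\sigma$, so that $i<j$. Let $J$ be the number of touched copies, and set $\alpha=\gamma+i$ and $\beta=i(i+1)/2$. An untouched copy contributes at most $h_d(t)=\binom{d-i}2$ to $\dim\V_t$. A touched copy contributes at most
\[
 |E|+h_{d-j}(t)=h_d(t)+|E|-\binom{j-i}2=h_d(t)+j\alpha-\beta,
\]
and $j\alpha-\beta\ge j\gamma>0$. On the other hand, $g_d=1+(d-2)d-\binom d2$ and the definition of $\sigma$ give
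\[
 1+t(d-\sigma)-h_d(t)=\sigma\alpha-\beta .
\]
From $\dim\V_t\ge k+tk(d-\sigma)$ we deduce $J(j\alpha-\beta)\ge k(\sigma\alpha-\beta)$. Since
\[
 (\sigma\alpha-\beta)(j-i)-(\sigma-i)(j\alpha-\beta)=(j-\sigma)(i\alpha-\beta)\ge0,
\]
it follows that $J(j-i)\ge k(\sigma-i)$. At least $J-1$ copies are complete, and therefore
\[
 \partial\V_t\le k(d-i)-(J-1)(j-i)\le k(d-\sigma)+j .
\]
As $\partial\V_t$ is an integer, it is at most $w$.

For $t>d-2$, the contributions of the copies are still bounded by $d$ and $d-j$, and the number of complete copies has not decreased. The estimate obtained for $i=0$ thus remains valid.
\end{proof}

\subsection{Pairing two copies}

For unisolvent nodes, a chain with increasing increments can be matched with one whose increments decrease. The second chain is obtained by orthogonality, in the manner of Gale duality \cite{EP}.

\begin{theorem}\label{thm:pair}
Let $d\ge1$ and let $k$ be even. Every set of $N\le\binom{d+2}2$ nodes satisfies $\tau_k\le k(d+3)/2$. Equality holds if $N=\binom{d+2}2$ and $\Lambda$ lies on no curve of degree at most $d$.
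\end{theorem}

\begin{proof}
Suppose first that $\Lambda$ is as in the last sentence, so that restriction identifies the polynomials of degree at most $d$ with $M$. Taking $t=d$ in \eqref{eq:growth} gives $\tau_k\ge k(N-1)/d=k(d+3)/2$.

Let $L_z$, $z\in\Lambda$, be the Lagrange polynomials, and choose a point $\zeta$ at which none of them vanishes. The bilinear form
\[
 \langle\varphi,\psi\rangle=\sum_{z\in\Lambda}L_z(\zeta)\varphi(z)\psi(z)
\]
is nondegenerate on $M$, and $X$ and $Y$ are symmetric with respect to it. For $0\le s\le d$, let $\mathcal I_s\subset M$ consist of the polynomials of degree at most $s$ that vanish at $\zeta$. Put $\V_t'=\mathcal I_{d-t}^\perp$ for $0\le t\le d$, and $\V'_t=M$ afterwards. The space $\V_0'$ has dimension one, and it contains the constants because $\langle1,\psi\rangle=\psi(\zeta)$. The inclusion $\mathcal I_{s-1}^+\subseteq\mathcal I_s$ shows that $(\V_t')$ is a scalar chain.

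For $1\le t\le d$, the increments of $(\V'_t)$ are $d-t+2$ and those of $(\Pol_t)$ are $t+1$. All later increments vanish. By \eqref{eq:schedule}, $\tau_2\le d+3$, and subadditivity gives the claim.

An arbitrary set of $\binom{d+2}2$ nodes is a limit of unisolvent sets. The bound for the pair \eqref{eq:kron} passes to the limit by compactness of the unitary group. Finally, removing nodes cannot increase $\tau_k$.
\end{proof}

For example, for six nodes not on a conic the two chains have increments $(2,3)$ and $(3,2)$. Thus $\tau_2=5$, whereas \eqref{eq:growth} gives $2\tau_1\ge6$.

\section{Obstructions: Lower bounds}\label{sec:lower}

The count \eqref{eq:growth} uses only the dimensions of the spaces $\V_t$. In this section we also exploit the smallness of $\partial\V_t$. We use basic facts on graded modules over $S=\C[x_0,x,y]$, for which we refer to \cite{Ei}. Shifts are written $B(c)_t=B_{t+c}$.

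\subsection{Restriction to a line}

A linear form $\ell\in S$ is called \emph{general} if it avoids the associated primes, other than $(x_0,x,y)$, of the finitely many modules under discussion. Multiplication by $\ell$ is then injective on each of these modules in all large degrees.

\begin{lemma}\label{lem:line}
Let $B$ be a finitely generated graded $S$-module with generators of degree at most $m$ and relations of degree at most $m+1$. Let $T$ be its torsion submodule, and let $Z\subseteq T$ be its largest submodule of Krull dimension at most one. Let $G=B/\ell B$ with $\ell$ general. Then there are integers $a,r,e\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item We have $a+r+e\le\dim G_m$ and $r+e\le\dim G_{m+1}$. If $a>0$, then $a<\dim G_{m+1}$.
\item There is a nonzero form $\theta$ of degree at most $r$ such that $\theta T\subseteq Z$.
\item For $t\ge m$ we have $\dim Z_t\le\dim Z_m+\binom{e+1}2$.
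\item Suppose that, before $\ell$ is chosen, we are given a graded submodule $J\subseteq B/T$ isomorphic to $I(c)$, where $I$ is $S$ or an ideal generated by two coprime forms. Then $a\ge m+c+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=S/(\ell)=\C[\xi,\eta]$. The powers of $(\xi,\eta)$ have linear presentations, so $G_{\ge m}$ has a presentation with generators in degree $m$ and relations in degree $m+1$. It is therefore determined by the pencil $\xi,\eta\colon G_m\to G_{m+1}$.

By Kronecker's theorem \cite[Ch.~XII]{Ga}, every complex pencil is equivalent to a direct sum of standard singular blocks, of sizes $(p+1)\times p$ and $p\times(p+1)$, and of Jordan blocks with finite or infinite eigenvalues. Accordingly, $G_{\ge m}$ is a direct sum of modules of the following three types, each shifted so as to begin in degree $m$. Here $\lambda_i$ is a nonzero linear form and $a_i,r_i\ge1$, $e_i\ge0$.
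\[
\begin{array}{c|c|c}
\text{type}&\text{module}&\text{dimension in degree }m+s\\\hline
1&R_{\ge a_i-1}&a_i+s\\
2&(R/(\lambda_i^{r_i}))_{\ge r_i-1}&r_i\\
3&(R/(\xi^{e_i+1},\eta^{e_i+1}))_{\ge e_i}&\max(e_i+1-s,0)
\end{array}
\]
Indeed, these modules have linear presentations, and their pencils are the Kronecker blocks. Modules of type 1 are torsion free, and modules of types 1 and 2 have no nonzero submodule of finite length. Let $a=\sum a_i$, $r=\sum r_i$ and $e=\sum e_i$. Then (i) is read off from the table.

Since $\ell$ is injective on $B/T$, the module $T/\ell T$ embeds in $G$. It is a torsion $R$-module, so in degrees at least $m$ it lies in the summands of types 2 and 3. Hence $\dim T_t\le rt+O(1)$. Take a filtration of $T$ whose factors are shifts of modules $S/\mathfrak p$, with $\mathfrak p$ a homogeneous prime. Let $\theta$ be the product of generators of the primes of height one that occur, counted with multiplicity. Then $\dim T_t=(\deg\theta)t+O(1)$, so $\deg\theta\le r$. Moreover, $\theta T$ vanishes after localization at any prime of height one, and so it lies in $Z$. This proves (ii).

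The module $B/Z$ has no nonzero submodule of finite length, so $\ell$ is injective on it and $Z/\ell Z$ embeds in $G$. As $Z/\ell Z$ has finite length, in degrees at least $m$ it lies in the summands of type 3. Therefore
\[
 \dim Z_t-\dim Z_m\le\sum_{s\ge1}\dim(Z/\ell Z)_{m+s}\le\sum_i\binom{e_i+1}2\le\binom{e+1}2,
\]
which is (iii).

For (iv), let $B'=B/T$, and include $S/I$ and $B'/J$ among the modules for which $\ell$ is general. In large degrees, $J/\ell J$ coincides with $R(c)$ and embeds in $B'/\ell B'$. The latter is the quotient of $G$ by the torsion module $T/\ell T$. Hence, for large $t$, the torsion free module $R(c)_{\ge t}$ embeds in the sum of the summands of type 1. Its projection on one of them is nonzero, and thus injective, since it has rank one. Comparing dimensions in degree $t$ gives $t+c+1\le a_i+t-m$.
\end{proof}

The lemma will be applied to the following modules. Let $(\V_t)_{t\ge0}$ be subspaces of $M$ with $1\in\V_0$ and $\V_t^+\subseteq\V_{t+1}$. We make $\Gamma=\bigoplus_t\V_t$ a graded $S$-module by letting $x_0$ act as the inclusion, and $x,y$ as $X,Y$. Since $\V_t=M$ for large $t$, this is a finitely generated torsion module. Let $u$ denote the element $1\in\Gamma_0$. For every form $f$,
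\begin{equation}\label{eq:count}
 \dim(Sfu)_t=\#\{(x,y)\in\Lambda: f(1,x,y)\ne0\}\qquad\text{for large }t .
\end{equation}

Let $F\to\Gamma$ be a minimal graded free cover, with kernel $K$, and let $F^{(m)}$ be the summand of $F$ generated in degrees at most $m$. We define $B^{(m)}$ as the quotient of $F^{(m)}$ by the submodule generated by $K_0,\dots,K_m$ and $K_{m+1}\cap F^{(m)}$. The natural map $B^{(m)}\to\Gamma$ is bijective in degrees at most $m$, and it identifies $B^{(m)}_{m+1}$ with $\V_m^+$. In particular, we may regard $u$ as an element of $B^{(m)}$. A general $\ell$ vanishes at no node and is injective on $\Gamma$. For $G=B^{(m)}/\ell B^{(m)}$ we thus have, with $\V_{-1}=0$,
\begin{equation}\label{eq:G}
 \dim G_m=\dim\V_m-\dim\V_{m-1},\qquad \dim G_{m+1}=\partial\V_m .
\end{equation}

\subsection{Subspaces of small growth}

\begin{lemma}[Isoperimetric inequality]\label{lem:iso}
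Let $\Pol_m\subseteq\V\subseteq M$, and suppose that $b=\partial\V\le m+1$. Then there is an integer $s$ with $0\le s\le b$ such that
\[
 \mu(s)+h_s(m)\le\dim\V+\binom{b-s+1}2 .
\]
\end{lemma}

\begin{proof}
Form $B=B^{(m)}$ from the sequence $\Pol_0,\dots,\Pol_{m-1},\V,\V^+,\V^{++},\dots$, and apply Lemma~\ref{lem:line}. If $u$ were not a torsion element, then (iv) with $J=Su\cong S$ would give $a\ge m+1$. By (i) and \eqref{eq:G}, we would have $b\ge m+2$. Hence $u\in T$.

The homogeneous ideal $I=\{\varphi\in S:\varphi u\in Z\}$ therefore contains $\theta$. Let $f$ be the greatest common divisor of its elements, and put $s=\deg f$. Then $s\le r\le b$ and $e\le b-s$. The class of $fu$ in $B/Z$ is annihilated by $f^{-1}I$, which lies in no prime of height one. It thus generates a submodule of Krull dimension at most one, and the maximality of $Z$ gives $fu\in Z$. So $I=(f)$, and $S/(f)$ embeds in $B/Z$. In degree $m$ this yields
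\[
 \dim Z_m\le\dim\V-\dim(S/(f))_m=\dim\V-h_s(m).
\]
The submodule $Sfu$ of $\Gamma$ lies in the image of $Z$. By \eqref{eq:count} and (iii), the curve $f(1,x,y)=0$ misses at most $\dim Z_m+\binom{e+1}2$ nodes, and the claim follows.
\end{proof}

In order to sum over the copies, we turn this inequality into one that is linear in $\dim\V$ and $\partial\V$.

\begin{lemma}\label{lem:lower}
Let $d\ge2$ and $\gamma\ge d/2$ be such that $\mu(d-j)\ge j\gamma+\binom j2$ for all $1\le j\le d$. Then
\[
 \tau_k\ge k\Bigl(d-\frac{g_d}{d-2+\gamma}\Bigr).
\]
\end{lemma}

\begin{proof}
We claim that every subspace $\V$ with $\Pol_{d-2}\subseteq\V\subseteq M$ satisfies
\begin{equation}\label{eq:linear}
 \dim\V+\gamma\,\partial\V\ge\binom d2+\gamma d .
\end{equation}
Since $\mu(d-1)>0$, we have $\dim\Pol_{d-2}=\binom d2$, which settles the case $\partial\V\ge d$.

If $b=\partial\V\le d-1$, take $s$ from Lemma~\ref{lem:iso} with $m=d-2$, and put $j=d-s$. Then
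\[
 h_s(d-2)=\binom d2-\binom j2,\qquad \binom{b-s+1}2\le\gamma(b-s),
\]
the latter because $b-s+1\le d\le2\gamma$. Hence $\dim\V\ge j\gamma+\binom d2-\gamma(b-s)$, which is \eqref{eq:linear}.

Now take $k$ scalar chains that attain the minimum in \eqref{eq:schedule}. At time $d-2$ their dimensions add up to at most $k+(d-2)\tau_k$, and the values of $\partial$ add up to at most $\tau_k$. Summing \eqref{eq:linear} over the copies, we get
\[
 (d-2+\gamma)\,\tau_k\ge k\Bigl(\binom d2-1+\gamma d\Bigr)=k\bigl(d(d-2+\gamma)-g_d\bigr).\qedhere
\]
\end{proof}

\subsection{A single column}

To show that the constant $2/3$ is sharp, we also need to know that a single column cannot do better than in Lemma~\ref{lem:single}.

\begin{lemma}\label{lem:singlelower}
We have $\tau_1=\delta$.
\end{lemma}

\begin{proof}
Take a scalar chain of width $w=\tau_1$. For large $m$ we have $B^{(m)}=\Gamma$, so there is a least $m$ for which $u$ is a torsion element of $B^{(m)}$. By minimality of the cover, $F^{(m)}/(K_0,\dots,K_m)$ is the direct sum of $B^{(m-1)}$ and a free module if $m\ge1$, and it is $S$ if $m=0$. In this module $u$ is not torsion.

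Impose the relations in a basis of $K_{m+1}\cap F^{(m)}$ one at a time, and stop just before $u$ becomes torsion. Call the resulting module $B$, and let $v\in B_{m+1}$ be the class of the next relation. Then $v$ maps to zero in $\Gamma$, and $u$ is torsion in $B/Sv$ but not in $B$. Since $B$ agrees with $\Gamma$ in degrees at most $m$, Lemma~\ref{lem:line} applies with $\dim G_m\le w$.

A relation between $u$ and $v$, divided by the greatest common divisor of its coefficients, gives coprime nonzero forms $f,q$ with $fu-qv\in T$. Setting $c=\deg q$, we have $\deg f=m+c+1$. The assignment $u\mapsto q$, $v\mapsto f$ identifies the submodule of $B/T$ generated by $u$ and $v$ with $(q,f)(c)$. By (iv), $\deg f\le a$.

The element $\theta(fu-qv)$ lies in $Z$ and maps to $\theta fu$ in $\Gamma$. By \eqref{eq:count} and (iii), the curve $(\theta f)(1,x,y)=0$ misses at most $\dim Z_m+\binom{e+1}2$ nodes. As $Su\cap Z=0$ in $B$,
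\[
 \dim Z_m\le1+mw-\binom{m+2}2=\sum_{t=1}^m(w-t-1)\le g_w .
\]
Any $\binom{e+1}2$ points lie on a curve of degree at most $e$. We thus obtain a curve of degree at most $r+a+e\le w$ that misses at most $g_w$ nodes. Hence $\delta\le w$, and Lemma~\ref{lem:single} completes the proof.
\end{proof}

\section{The optimal bandwidth}\label{sec:opt}

\subsection{Nodes on a curve}

When the nodes lie on a curve and are sufficiently numerous, the bounds of Lemmas~\ref{lem:greedy} and~\ref{lem:lower} agree up to a term that does not depend on $k$.

\begin{theorem}\label{thm:curve}
Let $\Lambda$ lie on a curve of degree at most $d$, with $d\ge2$, and put
\[
 \gamma=\min_{1\le j\le d}\ \frac1j\Bigl(\mu(d-j)-\binom j2\Bigr).
\]
If the minimum is attained at an index $j$ with $\mu(d-j)\ge d^2$, then for all $k$
\[
 0\le\tau_k-k\Bigl(d-\frac{g_d}{d-2+\gamma}\Bigr)\le d .
\]
\end{theorem}

\begin{proof}
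For this index we have $j\gamma\ge d^2-\binom d2=d(d+1)/2$. Hence $\gamma\ge d/2$ and $g_d/(d-2+\gamma)\le j$, so both lemmas apply.
\end{proof}

\begin{corollary}\label{cor:irred}
Let $\Lambda$ consist of $N\ge d^2$ points of an irreducible curve of degree $d$. Then for all $k$
\begin{equation}\label{eq:irred}
 0\le\tau_k-kd\,\frac{N-1}{N-1+g_d}\le d .
\end{equation}
If moreover $N>kdg_d$, then $\tau_k=kd$.
\end{corollary}

\begin{proof}
For $d=1$ we have $\tau_k=k$, so let $d\ge2$. By B\'ezout's theorem, $\mu(d-j)\ge N-d(d-j)$, with equality for $j=d$. Therefore
\[
 \frac1j\Bigl(\mu(d-j)-\binom j2\Bigr)\ge\frac{N-d^2}j+d-\frac{j-1}2 ,
\]
and the right-hand side decreases with $j$. Theorem~\ref{thm:curve} thus applies with $j=d$ and $\gamma=(N-\binom d2)/d$. Since $d(d-2+\gamma)=N-1+g_d$, we obtain \eqref{eq:irred}.

If $N>kdg_d$, the lower bound for $\tau_k$ in \eqref{eq:irred} exceeds $kd-1$. On the other hand, $\tau_k\le kd$ by \eqref{eq:oncurve}.
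\end{proof}

\begin{remark}
Formula \eqref{eq:irred} also holds for $N=d\nu$ nodes placed on $d\ge2$ lines, with $\nu\ge d$ nodes on each line and none at an intersection. This covers tensor grids, as well as nodes on the sides of a convex polygon. Indeed, a curve of degree at most $d-j$ that contains exactly $d-j-s$ of the lines passes through at most $s$ nodes on each of the others. It therefore misses at least $(j+s)(\nu-s)\ge j\nu$ nodes. Hence $\mu(d-j)=j\nu$, and the minimum in Theorem~\ref{thm:curve} is attained at $j=d$.
\end{remark}

\subsection{Arbitrary nodes}

\begin{theorem}\label{thm:main}
For every finite set $\Lambda\subset\C$ with at least two points and every $k\ge1$,
\[
 \tfrac23\,k\,\tau_1(\Lambda)\le\tau_k(\Lambda)\le k\,\tau_1(\Lambda).
\]
For all $d$ and $k$ there is a set $\Lambda$ with $\tau_1=d$ and $\tau_k=kd$. For every $d\ge2$ there is a set $\Lambda$ with $\tau_1=d$ and $\tau_k\le\frac23k(d+1)+d$ for all $k$. In particular, both constants are best possible.
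\end{theorem}

\begin{proof}
The upper bound follows from subadditivity. For the lower bound, recall that $\tau_1=\delta$. If $\delta=1$, then $\tau_k\ge k$. If $\delta=2$, the nodes are not collinear, and \eqref{eq:growth} with $t=1$ gives $\tau_k\ge2k$.

Let now $w=\delta-1\ge2$, so that $\mu(w)>g_w$. Any $\binom{j+2}2-1$ points lie on a curve of degree at most $j$. Consequently, for $1\le j\le w$,
\[
 \mu(w-j)\ge g_w+\binom{j+2}2=(g_w+1)+2j+\binom j2 .
\]
Lemma~\ref{lem:lower} therefore applies with $w$ in place of $d$ and with
\[
 \gamma=2+\frac{g_w+1}w=\frac{w+1}2+\frac2w .
\]
It yields
\[
 \frac{\tau_k}k\ge\frac{w(w^2+1)}{w^2+1+g_w}=\frac{2w(w^2+1)}{3w^2-3w+4}\ge\frac23(w+1)=\frac23\,\tau_1 ,
\]
where the last inequality is equivalent to $2w-4\ge0$.

The curve $y=x^d$ is irreducible. By Corollary~\ref{cor:irred}, any sufficiently large set of nodes on it has $\tau_1=d$ and $\tau_k=kd$.

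Finally, let $d\ge2$. The monomials $x^iy^j$ with $i+j\le d-1$ restrict on this curve to distinct powers of $x$. We can therefore choose $N=d^2$ real points on it, no $\binom{d+1}2$ of which lie on a curve of degree at most $d-1$: it suffices that their abscissas avoid the zeros of finitely many nonzero determinants. For $w<d$ we then have
\[
 \mu(w)>d^2-\binom{d+1}2=\binom d2\ge g_w ,
\]
so $\tau_1=\delta=d$. Since $N-1+g_d=3d(d-1)/2$, formula \eqref{eq:irred} gives $\tau_k\le\frac23k(d+1)+d$. Letting $k$ and $d$ tend to infinity, the ratio $\tau_k/(k\tau_1)$ tends to $2/3$.
\end{proof}

\begin{remark}
Nodes in general position lie between the two extremes. For them, $\mu(w)=\max\{0,N+1-\binom{w+2}2\}$, so $k\tau_1=k\sqrt N+O(k)$. For even $k$, Theorem~\ref{thm:pair} and \eqref{eq:growth} give $\tau_k=k\sqrt{N/2}+O(k)$. Thus, as $N$ grows, the block analogue loses a factor $\sqrt2$ already at $k=2$.
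\end{remark}

\section{Conclusions and future work}\label{sec:concl}

For spectra on a line or a circle, block analogues of the scalar band forms have optimal width. This fails already for some finite subsets of a cubic. For an arbitrary finite set of nodes the loss is at most a factor $3/2$, and this factor is sharp.

Our results concern the existence of the unitary transformation. The chains of Section~\ref{sec:upper} are explicit, but we have not studied the cost or the stability of computing them. We have also not determined the exact value of $\tau_k$ for unisolvent nodes and odd $k\ge3$. Finally, one may fix the order $n$ of $D$ instead of the set of its entries, and ask for the optimal bandwidth when $U$ is generic and the entries of $D$ are distinct. Theorem~\ref{thm:decouple} does not decouple such a pair, and we leave this problem open.

\end{document}
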